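\documentclass{article}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Initial tails and sharp convergence rates\\ in a wide free-knot spline network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the mean-field transport equation of a univariate ReLU network in which only the knots are trained, with ground truth $x^2/2$ on $[0,1]$ and initial knots in $(-\infty,1]$. Linearization predicts a loss $O(t^{-5/2})$ for all initial densities of bounded variation on $[0,1]$. We prove that the true loss is $t^{-5/3+o(1)}$ for \emph{every} $C^\infty$ compactly supported initial density, and that no compactly supported density of finite entropy has a worse exponent. For bounded, compactly supported, piecewise monotone densities vanishing to order $k>0$ at the left end of the support, the loss is asymptotic to a multiple of $t^{-5(k+2)/(3k+4)}$. For uniform densities on $[a,b]$ with $b<1$, the exponent $5/2$ is correct. No smallness assumption is needed.
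\end{abstract}

\section{Introduction}
At infinite width, gradient descent on a shallow network becomes a transport equation for the distribution of the weights (\cite{CB,MMN,RV,SS,Y}). The usual way to extract a convergence rate from this equation is to linearize it at a global minimizer and diagonalize. Yarotsky \cite{Y} carried this out for the network with units $(x-h)_+$, trainable knots $h$, and ground truth $x^2/2$ on $[0,1]$. The minimizer is the density $\mathbf 1_{[0,1]}$, and for an initial density $p_0$ on $[0,1]$ the linearized loss is
\begin{equation}\label{eq:lin}
L_{\rm lin}(t)=\sum_{j\ge0}\Big(\int_0^1(p_0(h)-1)\sin(\nu_jh)\,dh\Big)^2\,\frac{\exp(-2t/\nu_j^2)}{\nu_j^4},\qquad \nu_j=\frac\pi2+j\pi .
\end{equation}
He found that it agrees reasonably with a simulation started from the uniform density on $[0.3,0.8]$. Spectral computations of this kind were later developed into general scaling laws (\cite{VY}). The series \eqref{eq:lin} is $O(t^{-5/2})$ if $p_0$ has bounded variation, and it decays faster than any power if $p_0-1\in C_c^\infty(0,1)$.

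The closest rigorous results concern manifolds without boundary. On the circle, the analog of our loss is the squared $\dot H^{-2}$ distance to the target. For this loss, Chizat, Colombo, Colombo and Fern\'andez-Real \cite{CCCF} prove the linearized rate $O(t^{-2-s})$ when $p_0\in H^s$, $s>1/2$, is positive and close to a smooth positive target. For the uniform target, Lin and Rigollet \cite{LR} construct small solutions decaying exactly at linearized rates. They also observe that the entropy is a second Lyapunov functional, and deduce the global bound $o(1/t)$ for $p_0\in L^q$, $q>1$. Both papers cover many other kernels and all dimensions. Lower bounds for mean-field training are also known from the difficulty of approximating high-dimensional targets (\cite{WE}). The precise exponent matters: for instance, the uniform-in-time comparison of finite and infinite networks in \cite{GB}, proved for smoother activations, assumes that the square root of the loss is integrable in time.

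Our goal is to find the true exponents in the model of \cite{Y}, and thereby the extent to which Eq.\eqref{eq:lin} can be made a theorem about large times. The table summarizes the answer. All densities in it are compactly supported in $(-\infty,1]$, and $a$ is the left end of the support. The middle column applies to those supported in $[0,1]$.
\begin{center}\small
\begin{tabular}{llll}
initial density & $L_{\rm lin}$ & true loss & Theorem\\ \hline
finite entropy & & $o(t^{-5/3})$ & \ref{th:upper}\\
$C^\infty(\mathbb R)$ & $O(t^{-5/2})$ & $t^{-5/3+o(1)}$ & \ref{th:smooth}\\
bounded, piecewise monotone, $\sim\kappa(h-a)^k$, $k>0$ & $O(t^{-5/2})$ & $\sim Ct^{-5(k+2)/(3k+4)}$ & \ref{th:power}\\
uniform on $[a,b]$, $b<1$ & $O(t^{-5/2})$ & $t^{-5/2+o(1)}$ & \ref{th:uniform}\\
$\mathbf 1_{[0,1]}+g$, $g\in C_c^\infty(0,1)$, $\int(1-h)^2g>0$ & $O(t^{-n})$ for all $n$ & $\ge ct^{-5/2}$ & \ref{th:small}
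\end{tabular}
\end{center}
Thus linearization gives the right exponent for the initialization simulated in \cite{Y}, and the wrong one for every $C^\infty(\mathbb R)$ density on $[0,1]$, however close to the minimizer. Smoothness at the left end \emph{slows} the training. The last row shows that the rates of \cite{CCCF} do not carry over to the interval for any $s>1/2$.

The reason is that a thin left tail can be compressed only by its own small mass. In section \ref{sec:lower} we turn this into a lower bound, and in section \ref{sec:upper} we match its worst case using the entropy idea of \cite{LR}. The intermediate exponents need finer information. In section \ref{sec:layer} we show that the error of a slowly converging solution is concentrated in a boundary layer of explicit shape. The main tool is an approximate Lyapunov functional measuring the entropy below a given scale. Section \ref{sec:appl} applies these results to particular initializations.

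Everything concerns infinite width, fixed output weights, and the limit $t\to\infty$ with $p_0$ fixed. Apart from one remark in section \ref{sec:lower}, we treat only the quadratic ground truth. Two longer proofs are placed in the appendix.

\section{General theory}
\subsection{The knot model and its transport equation}\label{sec:model}
Let $p=p(\cdot,t)$ be the density of the knots and $F$ its distribution function. We always assume that $p_0$ is a probability density on $(-\infty,1]$ with finite first moment; a knot to the right of $1$ would neither move nor affect the output. The prediction, the error and the loss are
\[
\widehat f(x)=\int(x-h)_+p(h)\,dh=\int_{-\infty}^xF,\qquad e(x)=\widehat f(x)-\frac{x^2}2,\qquad L=\frac12\int_0^1e^2,
\]
where $x_\pm=\max(\pm x,0)$. The transport equation of \cite{Y} reads
\begin{equation}\label{eq:transp}
\dot p+(pv)'=0,\qquad v(x)=\int_{x_+}^1e\quad(x\le1),
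\end{equation}
with $v=0$ for $x>1$. Dots denote time derivatives, and we often omit the argument $t$. All negative knots move with the common velocity $v(0)$, while on $[0,1]$
\begin{equation}\label{eq:der}
v'=-e,\qquad e'=F-x,\qquad e''=p-1,\qquad v(1)=e'(1)=0 .
\end{equation}

The quantiles $h(m)=\min\{x:F(x)\ge m\}$, $0<m<1$, obey $\dot h(m)=v(h(m))$. As an equation for $h(\cdot,t)-h(\cdot,0)\in L^\infty(0,1)$, this has a locally Lipschitz right-hand side of linear growth, and hence a unique global solution. The density $p(\cdot,t)$ is the image of $p_0$ under the increasing bi-Lipschitz flow $X_t$ of $v$. Dominated convergence for difference quotients gives
\begin{equation}\label{eq:jac}
\log X_t'(x)=\int_0^tv'(X_s(x),s)\,ds
\end{equation}
at every $x$, both derivatives being taken from the right. If the support of $p_0$ has a finite left end $a$, we write $a(t)=X_t(a)$. Since $\widehat f(a(t))=0$, the stretching at this end is
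\begin{equation}\label{eq:sigma}
\sigma(t):=X_t'(a)=\exp\Big(\frac12\int_0^ta(s)_+^2\,ds\Big).
\end{equation}

We will use the quantities
\[
\delta=L^{1/5},\qquad D=\int v^2p=-\dot L,\qquad I=\int_0^1(e')^2 .
\]
Positive constants $c,C$ may depend on $p_0$ and change from line to line. Norms are taken over $[0,1]$ unless indicated, and $\|\cdot\|$ is the $L^2$ norm. Recall that on any interval of length at least $l$,
\begin{equation}\label{eq:interp}
\|u\|_\infty\le l^{-1/2}\|u\|+l^{1/2}\|u'\|,\qquad \|u'\|\le C(l^{-1}\|u\|+l\|u''\|).
\end{equation}
Positivity of $p$ makes $\delta$ the natural length scale of the error.

\begin{prop}\label{pr:scale}
We have $\|e'\|_\infty\le C\delta$, $\|e\|_\infty\le C\delta^2$, and $|h(m)_+-m|\le\|e'\|_\infty$ for all $m$.
\end{prop}
\begin{proof}
If $e'(x)=B>0$, then $x+B\le1$ and $e'\ge B/2$ on $[x,x+B/2]$. If $e'(x)=-B<0$, then $x\ge B$ and $e'\le-B/2$ on $[x-B/2,x]$. In both cases $2L\ge(B/2)^5/12$, which is the first bound. The second follows from $\|e\|_\infty\le l^{-1/2}\|e\|+l\|e'\|_\infty$ with $l=\delta/\max(1,\delta(0))$. Finally, $m-h(m)=e'(h(m))$ if $h(m)>0$, and $m\le F(0)=e'(0)$ otherwise.
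\end{proof}

\subsection{The left tail and the lower bound}\label{sec:lower}
We measure the spread of the leftmost mass $m$ by
\[
\Gamma(m)=\widehat f(h(m))=\int_0^m\big(h(m)-h(s)\big)\,ds,\qquad r(m)=\sqrt{2\Gamma(m)} .
\]
At the minimizer $r(m)=m$. In general $r(m)^2\le h(m)_+^2+2\|e\|_\infty$, so Proposition \ref{pr:scale} gives
\begin{equation}\label{eq:rupper}
r(m)\le m+C\delta .
\end{equation}
On the other hand, $r(m)$ cannot decrease quickly. Differentiating and exchanging the order of integration, we get
\begin{equation}\label{eq:dgamma}
\dot\Gamma(m)=\int_0^m\big(v(h(m))-v(h(s))\big)\,ds=\int_{-\infty}^{h(m)}v'F\,dx .
\end{equation}
For $0\le x\le h(m)$ we have $F\le m$ and $-v'=e\le(r(m)^2-x^2)/2$. Therefore
\begin{equation}\label{eq:neg}
\int_{-\infty}^{h(m)}(v')_-F\,dx\le\frac{m\,r(m)^3}3 .
\end{equation}
It follows that $\frac{d}{dt}(1/r(m))\le m/3$, whatever the other knots do. Thus
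\begin{equation}\label{eq:rlower}
r(m,t)\ge\Big(\frac1{r(m,0)}+\frac{mt}3\Big)^{-1}.
\end{equation}
For $k\ge0$ define
\[
\gamma_k=\frac{k+2}{3k+4}\in\Big(\frac13,\frac12\Big],\qquad \alpha_k=\frac{\gamma_k}{1-\gamma_k}=\frac{k+2}{2k+2}.
\]

\begin{thm}\label{th:lower}
Let $k>0$, and suppose that $p_0\le CF(\cdot,0)^{k/(k+1)}$ wherever $F(\cdot,0)$ is sufficiently small. Then $L(t)\ge ct^{-5\gamma_k}$ for all $t\ge1$.
\end{thm}
\begin{proof}
At time zero and for small $m$,
\[
\Gamma(m)=\int_{-\infty}^{h(m)}F\ge c\int_{-\infty}^{h(m)}F^{1/(k+1)}p_0\ge cm^{2\alpha_k}.
\]
So for large $t$, Eq.\eqref{eq:rlower} gives
\begin{equation}\label{eq:rk}
r(m,t)\ge ct^{-\gamma_k}\quad\text{at}\quad m=t^{\gamma_k-1}.
\end{equation}
Since $\gamma_k<1/2$, this $m$ is $o(t^{-\gamma_k})$, and Eq.\eqref{eq:rupper} yields $\delta\ge ct^{-\gamma_k}$. Monotonicity of $L$ covers the remaining $t\ge1$.
\end{proof}

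The theorem holds equally for any ground truth $f$ with $f(0)=f'(0)=0$, $f'(1)=1$ and $f''$ between two positive constants. The same computations then give $r(m)\le C(m+\delta)$ and $\frac d{dt}(1/r(m))\le Cm$, which is all that the proof needs.

\subsection{Entropy and the upper bound}\label{sec:upper}
As in \cite{LR}, we differentiate the entropy $H=\int p\log p$. On the interval it needs a boundary correction. Using its dissipation together with that of the loss gives the sharp exponent.

\begin{thm}\label{th:upper}
If $p_0$ has compact support and finite entropy, then $\int_0^\infty L^{3/5}dt<\infty$. In particular, $L(t)=o(t^{-5/3})$.
\end{thm}
\begin{proof}
By Eqs.\eqref{eq:der} and \eqref{eq:jac},
\[
\dot H=\int_0^1ep=\int_0^1e(1+e'')=v(0)-I-e(0)F(0)\le v(0)-I .
\]
Also $\dot a(t)=v(0)+a(t)_+^3/6\ge v(0)$, and Jensen's inequality gives $H\ge-\log(1-a(t))\ge a(t)$. So $H-a(t)$ is nonnegative with derivative at most $-I$, and $\int_0^\infty I\,dt<\infty$.

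Next, integration by parts gives $\|v\|^2=\int_0^1v^2(p-e'')=D-2\int_0^1vee'$; the boundary term $v(0)^2F(0)$ is the contribution of the negative knots to $D$. Hence $\|v\|\le\sqrt D+C\delta^2\sqrt I$. Applying Eq.\eqref{eq:interp} to $v$ with $l=\delta/\max(1,\delta(0))$, we obtain $\delta^5\le C(\delta^{-2}D+\delta^2I)$. As $D=-5\delta^4\dot\delta$, this means that $\delta^3\le C(-\dot\delta+I)$ while $\delta>0$. So $\delta^3$ is integrable. Being monotone, it is $o(1/t)$.
\end{proof}

\subsection{The boundary layer}\label{sec:layer}
Equality in Eq.\eqref{eq:neg} corresponds to the error profile
\[
e(x)=\tfrac12(\ell^2-x^2)_+,\qquad \ell:=\sqrt{2e(0)} .
\]
Here a very small mass of negative knots raises $\widehat f(0)$, the interval $(0,\ell)$ is almost empty, and the fit is perfect beyond it. This profile has $L=\ell^5/15$ and $v(0)=\ell^3/3$. The next proposition says that slowly converging solutions obey these relations on average.

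We call $p_0$ \emph{regular} if it is bounded, compactly supported, and monotone on each of finitely many intervals partitioning $\mathbb R$.

\begin{prop}\label{pr:layer}
Let $p_0$ be regular and $0<\gamma<1/2$. Suppose that, along a sequence $T\to\infty$, numbers $\rho=\rho_T\to0$ satisfy
\begin{equation}\label{eq:env}
\rho\ge cT^{-\gamma},\qquad \delta(t)\le C\rho\,(T/t)^\gamma\quad(0<t\le T).
\end{equation}
Fix $\eps\in(0,1)$ and write $\langle\cdot\rangle=T^{-1}\int_{\eps T}^T\cdot\;dt$. Then
\begin{equation}\label{eq:layer}
\big\langle|L-\ell^5/15|\big\rangle=o(\rho^5),\qquad \big\langle|v(0)-\ell^3/3|\big\rangle=o(\rho^3),
\end{equation}
and, uniformly in $m\le T^{-1/2}$,
\begin{equation}\label{eq:nogrowth}
\big\langle(\dot\Gamma(m))_+\big\rangle=o(m\rho^3).
\end{equation}
\end{prop}

The proof is in Appendices \ref{sec:Q} and \ref{sec:alayer}. We must also exclude that the flow creates a tail thinner than the initial one. For this we show that small tails are not stretched much more than larger ones.

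\begin{prop}\label{pr:shape}
For $0<m<m'<1$ we have $\frac d{dt}\log\big(r(m)/r(m')\big)\le Cm'(m'+\delta)$.
\end{prop}
\begin{proof}
Let $\mathbb E_m$ denote the mean with respect to the probability measure $F\,dx/\Gamma(m)$ on $(-\infty,h(m)]$. By Eq.\eqref{eq:dgamma}, $\frac d{dt}\log\Gamma(m)=\mathbb E_mv'$. The function $\psi(x)=\sup_{z\le x}v'(z)_+$ is nondecreasing, so $\mathbb E_m\psi\le\mathbb E_{m'}\psi$. On the negative axis $v'=0$. For $0<x<h(m')$ we have $v''\ge x-m'$, so $v'$ can drop there by at most $m'^2/2$. Thus $\psi\le(v')_++m'^2/2$ on $(-\infty,h(m')]$, and Eq.\eqref{eq:neg} gives
\[
\mathbb E_mv'\le\mathbb E_{m'}\psi\le\mathbb E_{m'}v'+\tfrac23m'r(m')+\tfrac12m'^2 .
\]
It remains to use Eq.\eqref{eq:rupper}.
\end{proof}

\section{Application to particular initializations}\label{sec:appl}
\subsection{Smooth densities}
\begin{thm}\label{th:smooth}
Let $p_0$ be compactly supported in $(-\infty,1]$. If $p_0\in C^k(\mathbb R)$ for an integer $k\ge1$, then $L(t)\ge ct^{-5\gamma_k}$ for $t\ge1$. If $p_0\in C^\infty(\mathbb R)$, then $L(t)=t^{-5/3+o(1)}$.
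\end{thm}
\begin{proof}
The Landau--Kolmogorov inequality $\|F'\|_\infty\le C_k\|F\|_\infty^{k/(k+1)}\|F^{(k+1)}\|_\infty^{1/(k+1)}$ holds on every half-line. On $(-\infty,x]$ it gives $p_0(x)\le CF(x,0)^{k/(k+1)}$, so Theorem \ref{th:lower} applies. For the second claim let $k\to\infty$ and use Theorem \ref{th:upper}.
\end{proof}

In particular, the exponent in Theorem \ref{th:upper} cannot be improved, even for smooth densities on $[0,1]$ that are arbitrarily close to the minimizer in $L^2$.

\subsection{Power-law edges}
\begin{thm}\label{th:power}
Let $p_0$ be regular, with $p_0(a+z)\sim\kappa z^k$ as $z\downarrow0$, where $\kappa>0$ and $k\ge0$.
\begin{enumerate}
\item For every $\gamma<\gamma_k$ we have $L(t)=O(t^{-5\gamma})$.
\item If $k>0$, then $\sigma(t)$ is eventually equal to a constant $\sigma_\infty$, and
\[
L(t)\sim\frac{A^{-5/(3k+4)}}{15}\Big(\frac6{(3k+4)t}\Big)^{5\gamma_k},\qquad A=\frac{2\kappa\,\sigma_\infty^{-k-1}}{(k+1)(k+2)} .
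\]
\end{enumerate}
\end{thm}

The transient thus enters only through the number $\sigma_\infty$, which we do not compute. Within this family, $\int_0^\infty\sqrt L\,dt$ is finite exactly when $k<2$.

\begin{proof}
We use the following construction twice. Suppose that $0<\gamma<1/2$ and $t^\gamma\delta(t)$ is unbounded. Choose \emph{record times} $T\to\infty$, at which this function attains its maximum over $[0,T]$, and put $\rho=\delta(T)$. Then $T^\gamma\rho\to\infty$, Eq.\eqref{eq:env} holds, and $\rho\to0$ by Theorem \ref{th:upper}. On $[T/2,T]$ we have $L\ge\rho^5$, so by Eq.\eqref{eq:layer} the inequality $\ell\ge\rho$ holds there outside a set of measure $o(T)$. If $E\subset[T/2,T]$ contains all times at which it holds, then Eq.\eqref{eq:layer} gives, for large $T$,
\begin{equation}\label{eq:record}
\int_Ev(0)\,dt\ge T\rho^3/7 .
\end{equation}

\emph{Step 1: proof of part 1.} Suppose the claim fails for some $0<\gamma<\gamma_k$, and take record times. Fix a large $N$ and then a small $\eps$. Constants in this step depend on neither. Put
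\[
m=\frac N{T\rho}<m'=\frac{\eps^{\gamma-1}}{T\rho}.
\]
Since $T\rho^2\to\infty$, both masses are $o(T^{-1/2})$ and $o(\rho)$, and $\int_0^{\eps T}m'(m'+\delta)\,dt\le3$ for large $T$. Initially $r(s,0)\asymp s^{\alpha_k}$ for small $s$. Proposition \ref{pr:shape} and Eq.\eqref{eq:rupper} therefore give
\[
r(m,\eps T)\le C(m/m')^{\alpha_k}\,r(m',\eps T)\le CN^{\alpha_k}\eps^{\alpha_k(1-\gamma)-\gamma}\rho .
\]
The exponent of $\eps$ is positive because $\gamma<\gamma_k$, so we can make this at most $\rho/4$. By Eq.\eqref{eq:nogrowth}, $\Gamma(m)$ grows by $o(mT\rho^3)=o(\rho^2)$ on $[\eps T,T]$. Hence $r(m)\le\rho/2$ throughout $[T/2,T]$ for large $T$.

Whenever $\ell\ge\rho$ we then have $\widehat f(0)>\widehat f(h(m))$, so $h(m)<0$. The depth $h(m)_-$ has time derivative $-v(0)\mathbf 1_{h(m)<0}$ almost everywhere. By Eq.\eqref{eq:record}, its value at time $T/2$ is at least $T\rho^3/7$. But $m\,h(m)_-\le e(0)\le C\rho^2$ at that time. This gives $N\le C$, a contradiction.

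\emph{Step 2: the tip of the tail is frozen.} From now on $k>0$ and $\gamma=\gamma_k<1/2$. Put $Z(t)=-a(t)$ and $d(t)=t^{1-3\gamma}=t^{-2/(3k+4)}$. For $m=t^{\gamma-1}=d^{k+1}$, Eq.\eqref{eq:rk} gives
\[
ct^{-2\gamma}\le\Gamma(m)\le m\big(h(m)+Z\big).
\]
Since $3\gamma-1<\gamma$, part 1 shows that $h(m)_+\le m+C\delta=o(d)$. So $Z\ge cd$ for all $t$ beyond some $t_0$. For such $t$ we have $\dot Z=-v(0)$ and $\sigma(t)=\sigma(t_0)=:\sigma_\infty$.

Let $Z_*(t)=\min_{[t_0,t]}Z\ge cd(t)$. Knots within distance $Z_*(t)$ of the left end have stayed negative during $[t_0,t]$, and so have moved rigidly. Thus $F(a(t)+z,t)=F(a(t_0)+z,t_0)$ for $0\le z\le Z_*(t)$. By Eq.\eqref{eq:sigma}, the right-hand side is asymptotic to $\frac\kappa{k+1}(z/\sigma_\infty)^{k+1}$ as $z\downarrow0$. Now
\begin{equation}\label{eq:ell}
\ell^2=2\int_0^ZF(a(t)+z,t)\,dz .
\end{equation}
Restricting the integral to $[Z/2,Z]$ gives $\ell^2\ge cZZ_*^{k+1}$, and so
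\begin{equation}\label{eq:Z}
Z\le C\delta^2t^{1-\gamma}.
\end{equation}
If $t^\gamma\delta$ were unbounded, Eqs.\eqref{eq:record} and \eqref{eq:Z} would give $T\rho^3/7\le Z(T/2)\le C\rho^2T^{1-\gamma}$ at record times, contradicting $T^\gamma\rho\to\infty$. Together with Theorem \ref{th:lower}, this proves $\delta\asymp t^{-\gamma}$. Eq.\eqref{eq:Z} then gives $Z\asymp d$.

\emph{Step 3: the constant.} Proposition \ref{pr:layer} now applies along every sequence $T\to\infty$, with $\rho=T^{-\gamma}$. It gives
\[
-\dot Z=\tfrac13(15L)^{3/5}+\xi,\qquad \langle|\xi|\rangle=o(T^{-3\gamma}).
\]
Let $(s,s')$ be a component of the open set $\{Z>Z_*\}$. It is bounded since $Z\to0$, and $Z(s)=Z(s')$. Hence $s'\le Cs$ and $\int_s^{s'}|\xi|\,dt\ge c\int_s^{s'}t^{-3\gamma}dt$. The components meeting $[T/2,T]$ therefore have total length $o(T)$. At all other times $Z=Z_*$, and Eq.\eqref{eq:ell} gives $\ell^2=(1+o(1))AZ^{k+2}$. Both $\ell^2$ and $Z^{k+2}$ are always $O(t^{-2\gamma})$. So Eq.\eqref{eq:layer} yields
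\[
\frac d{dt}Z^{-(3k+4)/2}=\frac{3k+4}6A^{3/2}+o(1),\qquad L=\frac{(AZ^{k+2})^{5/2}}{15}+o(T^{-5\gamma}),
\]
with errors understood in the mean over $[T/2,T]$. Summing the first relation over dyadic intervals gives $Z^{-(3k+4)/2}\sim\frac{3k+4}6A^{3/2}t$. Substituting into the second gives the claimed formula in the mean. Since $L$ is monotone, it holds pointwise.
\end{proof}

\subsection{Uniform densities}
The next result covers the initial density used in the simulation of \cite{Y}.

\begin{thm}\label{th:uniform}
If $p_0$ is uniform on $[a,b]$ with $a<b<1$, then $L(t)=t^{-5/2+o(1)}$.
\end{thm}
\begin{proof}
The upper bound is Theorem \ref{th:power} with $k=0$. The lower bound comes from the gap at the right end. For $0<m<1/2$ put $x=h(1-m)$, $z(m)=1-x$ and $\omega(m)=\partial_m\log z$. Choose $t_0$ so that $h(1/2)>0$ for $t\ge t_0$. Then $z(m)=m+O(\delta)$ for these $t$. At time $t_0$ the function $\omega$ lies between two positive constants, because $b<1$ and the flow is bi-Lipschitz. By Eq.\eqref{eq:jac},
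\[
\partial_t\log\omega=-e(x)+\frac1z\int_x^1e=\frac1z\int_x^1(1-s)e'(s)\,ds\in\Big[\frac{z^2}3-\frac{mz}2,\ \frac{z^2}3\Big],
\]
where we used $1-s-m\le e'(s)\le1-s$. As $z$ increases with $m$, we get $\partial_t\log(\omega(m)/\omega(m'))\le Cm'(m'+\delta)$ for $m<m'$.

Fix $\eps>0$ and let $m_1=t^{-1/2-\eps}$. By the upper bound, $\int_{t_0}^tm_1(m_1+\delta(s))\,ds\le C$. Hence $\omega(m,t)\le C\omega(m',t)$ for almost all $m<m'\le m_1$. Integrating, we find for all $0<\theta\le1/4$ that
\[
\log\frac{z(2\theta m_1)}{z(\theta m_1)}\le C\theta\log\frac{z(m_1)}{z(m_1/2)} .
\]
If $\delta/m_1\to0$ along a sequence of times, this becomes $\log2\le C\theta\log2$, which is false for small $\theta$. So $\delta\ge ct^{-1/2-\eps}$ for large $t$.
\end{proof}

\subsection{Small perturbations of the minimizer}
Finally, Eq.\eqref{eq:lin} can fail at large times even when the initial edge is exactly right. By Eq.\eqref{eq:sigma}, any excursion of the leftmost knot into $(0,1)$ dilutes the edge irreversibly.

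\begin{thm}\label{th:small}
Let $p_0$ be supported in $[0,1]$, with $p_0(0+)=1$ and $\int_0^1(1-h)^2(p_0(h)-1)\,dh>0$. Then $L(t)\ge ct^{-5/2}$ for $t\ge1$.
\end{thm}
\begin{proof}
The integral equals $2v(0)$ at time zero. So $a(t)>0$ for small $t>0$, and $\sigma:=\sigma(1)>1$. At time $1$ we have $F(a(1)+z)\sim z/\sigma$, hence $r(m,1)\sim\sqrt\sigma\,m$ as $m\to0$. Apply Eq.\eqref{eq:rlower} from time $1$, with $m=\eps t^{-1/2}$:
\[
r(m,t)\ge\frac m{\sigma^{-1/2}+\eps^2/3+o(1)} .
\]
For small fixed $\eps$ and large $t$ this exceeds $(1+c)m$, and Eq.\eqref{eq:rupper} gives $\delta\ge ct^{-1/2}$.
\end{proof}

The hypotheses allow $p_0-1$ to be an arbitrarily small multiple of a function in $C_c^\infty(0,1)$, in which case the series \eqref{eq:lin} decays faster than any power.

\begin{thebibliography}{99}
\bibitem{CB} L.~Chizat, F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
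\bibitem{CCCF} L.~Chizat, M.~Colombo, R.~Colombo, X.~Fern\'andez-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
\bibitem{GB} M.~Glasgow, J.~Bruna. Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.
\bibitem{LR} Z.~Lin, P.~Rigollet. Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008.
\bibitem{MMN} S.~Mei, A.~Montanari, P.-M.~Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS 115, 2018.
\bibitem{MS} W.~de Melo, S.~van Strien. \emph{One-Dimensional Dynamics}. Springer, 1993.
\bibitem{RV} G.~Rotskoff, E.~Vanden-Eijnden. Trainability and accuracy of artificial neural networks: an interacting particle system approach. Comm. Pure Appl. Math. 75, 2022.
\bibitem{SS} J.~Sirignano, K.~Spiliopoulos. Mean field analysis of neural networks: a law of large numbers. SIAM J. Appl. Math. 80, 2020.
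\bibitem{V} O.~Vasicek. A test for normality based on sample entropy. J. Roy. Statist. Soc. B 38, 1976.
\bibitem{VY} M.~Velikanov, D.~Yarotsky. Universal scaling laws in the gradient descent training of neural networks. arXiv:2105.00507.
\bibitem{WE} S.~Wojtowytsch, W.~E. Can shallow neural networks beat the curse of dimensionality? A mean field training perspective. arXiv:2005.10815.
\bibitem{Y} D.~Yarotsky. Collective evolution of weights in wide neural networks. arXiv:1810.03974.
\end{thebibliography}

\appendix
\section{Supplementary material}
\subsection{Entropy below a given scale (section \ref{sec:layer})}\label{sec:Q}
Let $p_0$ be regular. We remove the right boundary by reflecting $p$ about $x=1$, so that the total mass is $2$ and
\[
h(2-m)=2-h(m),\qquad e(2-x)=e(x),\qquad v(2-x)=-v(x).
\]
Then Eq.\eqref{eq:der} holds on $[0,2]$, and $v'=0$ outside. The quantities $L,D,I$ keep their old meaning. Let $y(m)$ be the point of $[0,2]$ nearest to $h(m)$, and let $\eta(m)=y(m)-m$. By Proposition \ref{pr:scale}, $|\eta|\le C\delta$.

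Let $0<\mu\le M\le1/8$. Choose a $C^2$ cutoff $\chi$ supported in $[M,3/2]$, equal to $1$ on $[2M,1]$ and monotone on either side, with $\sup|\chi'|+\int|\chi''|\le C/M$. Define
\begin{gather*}
R(m)=\log\frac{h(m+\mu)-h(m)}\mu-\frac1\mu\int_m^{m+\mu}\log h'(s)\,ds,\\
Q=\frac2\mu\int\chi R\,dm,\qquad S=\frac1\mu\int\chi(m)\big(\eta(m+\mu)-\eta(m)\big)^2dm,
\end{gather*}
where $h'=1/p(h)$ almost everywhere. By Jensen's inequality, $Q\ge0$. Up to the cutoff and normalization, $Q$ is the difference between the entropy and Vasicek's spacing approximation of it (\cite{V}). Its derivative is an infinitesimal cross-ratio distortion, of the kind familiar from one-dimensional dynamics (\cite{MS}).

\begin{prop}\label{pr:Q}
With constants independent of $\mu$ and $M$, we have $Q(0)\le C\log(1/\mu)$ and
\begin{equation}\label{eq:Q1}
\dot Q\le-S/6+C(\delta^2+\mu\delta).
\end{equation}
Moreover, if $\delta$ is below a sufficiently small constant, then with $w=(D/\mu)^{1/6}$,
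\begin{equation}\label{eq:Q2}
\dot Q\le-cS+C\Big(\frac\mu M\delta^2+\mu\delta+\mu^2+w^2+\delta^{1/2}w^{3/2}\Big).
\end{equation}
\end{prop}
\begin{proof}
\emph{The initial value.} At $t=0$ let $B$ be the diameter of the reflected support, and put $\psi=\min(\log h',\log(B/\mu))$. This function is piecewise monotone and at least $-C$, so its variation is $O(\log(1/\mu))$. The function $h$ has finitely many jumps and is absolutely continuous between them. If $[m,m+\mu]$ contains no jump, then $R(m)$ is at most the oscillation of $\psi$ on it. The remaining $m$ have measure $O(\mu)$, and for them $R\le C\log(1/\mu)$. Integration gives the bound on $Q(0)$.

\emph{The interior.} Write $x_0=h(m)$, $x_1=h(m+\mu)$, and
\[
q(m)=2\,\frac{v(x_1)-v(x_0)}{x_1-x_0}-v'(x_0)-v'(x_1).
\]
By Eq.\eqref{eq:jac}, $\partial_t\log h'=v'(h)$. Therefore
\begin{equation}\label{eq:Qq}
\dot Q-\frac1\mu\int\chi q=\frac1\mu\int v'(h(s))\Big[\chi(s)+\chi(s-\mu)-\frac2\mu\int_{s-\mu}^s\chi\Big]ds=O\Big(\frac\mu M\delta^2\Big),
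\end{equation}
since the bracket is at most $\frac\mu4\int_{s-\mu}^s|\chi''|$ in absolute value.

Call $[y_0,y_1]=[y(m),y(m+\mu)]$ the \emph{window} of $m$, and let $g$ be its length. Define
\[
\widetilde q(m)=e(y_0)+e(y_1)-\frac2g\int_{y_0}^{y_1}e=\frac1g\int_{y_0}^{y_1}(x-y_0)(y_1-x)\,e''(x)\,dx,
\]
with $\widetilde q=0$ if $g=0$. For $\tau\in[0,1]$ put $g_1=y(m+\tau\mu)-y_0$ and $g_2=g-g_1$. Using $e''=p-1$ and then the Cauchy--Schwarz inequality, we get
\[
\widetilde q=\mu\int_0^1\frac{g_1g_2}{g_1+g_2}\,d\tau-\frac{g^2}6\le\mu\int_0^1\big((1-\tau)^2g_1+\tau^2g_2\big)d\tau-\frac{g^2}6 .
\]
Substitute $y(s)=s+\eta(s)$ on the right. The terms free of $\eta$ cancel, and the quadratic term is $-\frac16(\eta(m+\mu)-\eta(m))^2$. The linear terms are $\mu$ times a bounded combination of differences $\eta(m+s)-\eta(m+s')$ with $0\le s,s'\le\mu$. The integral of such a difference against $\chi$ is at most $2\mu\sup|\eta|$ in absolute value. Hence
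\begin{equation}\label{eq:qt}
\frac1\mu\int\chi\widetilde q\le-\frac S6+C\mu\delta .
\end{equation}
We have $q=\widetilde q$ unless $[x_0,x_1]$ contains $0$ or $2$. The exceptional $m$ have measure at most $2\mu$, and $|q|+|\widetilde q|\le C\delta^2$. This proves Eq.\eqref{eq:Q1}.

\emph{The boundary term.} Let $m_0=F(0)$ and $\lambda=\sqrt{6e(0)}$. For small $\delta$ both are below $1/4$. The exceptional $m$ in the support of $\chi$ then lie in $[m_0-\mu,m_0]$, and almost all of them satisfy $x_0<0<x_1$. Let $\bar e$ be the mean of $e$ on $[0,x_1]$. We have both $\bar e\le e(0)+C\delta x_1$ and $\bar e=(v(x_0)-v(x_1))/x_1$. Since $e(0)\ge0$, it follows that $\bar e_+\le e(0)+C\delta^{1/2}|v(x_0)-v(x_1)|^{1/2}$. Thus
\[
q-\widetilde q=2\bar e\,\frac{|x_0|}{x_1-x_0}-e(0)\le e(0)+C\delta^{1/2}|v(x_0)-v(x_1)|^{1/2}.
\]
As $\int_0^2v(h(m))^2dm=2D$, H\"older's inequality gives
\begin{equation}\label{eq:bdry}
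\frac1\mu\int\chi\,(q-\widetilde q)\le\frac{\chi(m_0)\lambda^2}6+C\delta^{1/2}w^{3/2}.
\end{equation}

\emph{Absorbing the boundary term.} By Eqs.\eqref{eq:Qq}--\eqref{eq:bdry}, it remains to show that
\begin{equation}\label{eq:absorb}
\chi(m_0)\lambda^2\le\frac S{1.005}+C\Big(\frac\mu M\delta^2+\mu^2+w^2\Big).
\end{equation}
Let $K$ be a large absolute constant. We may assume $m_0>M$ and $\lambda\ge K(\mu+w)$, since otherwise Eq.\eqref{eq:absorb} is trivial. Then $v(0)^2\le D/m_0\le w^6$. We will find two almost empty intervals whose squared lengths add up to more than $\lambda^2$.

Put $V(z)=6\lambda^{-3}v(\lambda z)$ for $0\le z\le3/2$. From $e(x)\ge e(0)-x^2/2$ and $v'''=1-p$ we get
\[
V(z)\le6K^{-3}-z+z^3,\qquad V'''\le6 .
\]
The first inequality gives $|V|\ge10^{-4}$ on $[0.001,0.999]$. Next take $z_0=3/4$ and arbitrary points $z_1\in[1,1.1]$, $z_2\in[1.2,1.3]$, $z_3\in[1.4,1.5]$. The second inequality bounds the third divided difference:
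\[
\sum_{i=0}^3\frac{V(z_i)}{\prod_{j\ne i}(z_i-z_j)}\le1 .
\]
The term $i=0$ exceeds $2$, because $V(z_0)\le-0.32$ and $\prod_{j\ge1}(z_j-z_0)\le0.145$. The other denominators are at least $10^{-3}$ in absolute value, so $\sum_{i\ge1}|V(z_i)|\ge10^{-3}$. As the points were arbitrary, $|V|\ge10^{-4}$ on the whole of one of the three intervals.

We have found disjoint intervals $U_1,U_2\subset(0,1)$, of lengths $0.998\lambda$ and $0.1\lambda$, on which $|v|\ge c\lambda^3$. Each has mass at most $CD/\lambda^6\le CK^{-6}\mu$, with $C$ absolute. So $U_i$ lies in the window of $m$ for a set of $m\in[m_0-\mu,1]$ of measure at least $(1-CK^{-6})\mu$. For any window, $(g-\mu)^2$ is at least the sum of $(|U_i|-\mu)^2$ over the $U_i$ it contains. Since $0.998^2+0.1^2>1.006$ and $\mu\le\lambda/K$, we conclude for large $K$ that $S\ge1.005\,\chi(m_0-\mu)\lambda^2$. Finally, $\chi(m_0)\le\chi(m_0-\mu)+C\mu/M$ and $\lambda\le C\delta$. This proves Eq.\eqref{eq:absorb}.
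\end{proof}

\subsection{Proof of Proposition \ref{pr:layer} (section \ref{sec:layer})}\label{sec:alayer}
We keep the notation of Appendix \ref{sec:Q}, and let constants depend on $\eps$ and $\gamma$. On $[\eps T,T]$ we have $\delta=O(\rho)$. Eq.\eqref{eq:env} implies $\log(1/\rho)=o(T\rho^2)$ and, for each fixed $\eps'\in(0,1]$,
\begin{equation}\label{eq:facts}
\int_0^{\eps'T}\delta^2dt\le C\eps'^{\,1-2\gamma}T\rho^2,\qquad \int_0^T\delta\,dt\le CT\rho,\qquad \int_{\eps'T}^TD\,dt\le L(\eps'T)=o(T\rho^7).
\end{equation}

\emph{Step 1: $\langle I\rangle=O(\rho^3)$.} Choose $\mu_1=C\rho$ so that $\mu_1\ge6\|e'\|_\infty$ on $[\eps T,T]$, and let $M=2\mu_1$. Write $S_\mu$ for $S$. Integrating Eq.\eqref{eq:Q1} over $[0,T]$ gives $\langle S_\mu\rangle=O(\rho^2)$, uniformly in $\mu\in[\mu_1,2\mu_1]$.

To recover $\eta$ from its differences, put $\varphi(m)=\min_{0\le x\le2}\big(e(x)+(x-m)^2/2\big)$. The function being minimized is convex, with derivative $F(x)-m$, and its minimum is attained at $y(m)$. Hence $\varphi'=-\eta$ almost everywhere, and $0\le e(m)-\varphi(m)\le|e'(m)\eta(m)|$. Also
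\[
\|\eta\|^2=\frac{F(0)^3}3+\int_0^1(e')^2(1+e'')=I .
\]
Take $L^2(2M,1)$ norms in the identity
\[
\eta(m)=\frac{\varphi(m+\mu_1)-\varphi(m+2\mu_1)}{\mu_1}-\frac1{\mu_1}\int_{\mu_1}^{2\mu_1}\big(\eta(m+\mu)-\eta(m)\big)d\mu,
\]
and use $|\eta|\le C\rho$ on $[0,2M]$. This gives
\[
\sqrt I\le C\rho^{3/2}+\frac{2\sqrt2}{\mu_1}\big(\|e\|+\|e'\|_\infty\sqrt I\big)+\Big(2\int_{\mu_1}^{2\mu_1}S_\mu\,d\mu\Big)^{1/2}.
\]
The coefficient of $\sqrt I$ on the right is less than $1/2$, and the claim follows.

\emph{Step 2: small dissipation at a smaller scale.} Now take $M=\theta\rho$ and $\mu=\theta^2\rho$, with $\theta\in(0,1)$ fixed. For $\eps'<\eps$, integrate Eq.\eqref{eq:Q1} over $[0,\eps'T]$ and Eq.\eqref{eq:Q2} over $[\eps'T,T]$. By Eq.\eqref{eq:facts} and H\"older's inequality, the terms containing $w$ contribute $o(T\rho^2)$. Thus $\limsup\langle S\rangle/\rho^2\le C(\theta+\eps'^{\,1-2\gamma})$, where $\eps'$ is arbitrarily small. We can therefore let $\theta=\theta_T\to0$ so slowly that
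\[
\langle S\rangle=o(\rho^2),\qquad \langle D\rangle/\mu=o(\rho^6),\qquad T^{-1/2}\le M=o(\rho).
\]

\emph{Step 3: the error outside the layer.} Let $x_*=y(3M)=O(\rho)$. Cover $[x_*,1]$ by the cells $[y(m_i),y(m_i+\mu/2)]$, where $m_i=3M+i\mu/2\le1$ and $i\ge0$. Let $G$ be the largest length of a cell. Then $G=O(\rho)$, since $|\eta|\le C\rho$. The $i$th cell lies in the window of every $m\in[m_i-\mu/2,m_i]$, so also $G\le\mu+\sqrt{2S}$.

For $x$ in a cell $U$ and $s$ in the corresponding mass interval, $v(x)^2\le2v(h(s))^2+2G\int_Ue^2$. Averaging over $s$, integrating over $x$ and summing over the cells, we get
\[
\Big\langle\int_{x_*}^1v^2\Big\rangle\le C\big\langle GD/\mu+G^2L\big\rangle=o(\rho^7).
\]
Apply Eq.\eqref{eq:interp} on $[x_*,1]$, with $l$ an arbitrarily small fixed multiple of $\rho$, and use Step 1. We obtain successively
\begin{equation}\label{eq:outside}
\Big\langle\int_{x_*}^1e^2\Big\rangle=o(\rho^5),\qquad \langle e(x_*)^2\rangle=o(\rho^4),\qquad \langle v(x_*)^2\rangle=o(\rho^6).
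\end{equation}

\emph{Step 4: the error inside the layer.} On $(0,x_*)$ we have $F\le3M$, so
\begin{equation}\label{eq:inside}
e(x)=\tfrac12(\ell^2-x^2)+o(\rho^2)\qquad\text{uniformly on }[0,x_*].
\end{equation}
Evaluating this at $x_*$ and using Eq.\eqref{eq:outside} gives $\langle|x_*^2-\ell^2|\rangle=o(\rho^2)$, and hence $\langle|x_*-\ell|\rangle=o(\rho)$. Since $x_*$ and $\ell$ are $O(\rho)$, inserting Eqs.\eqref{eq:outside} and \eqref{eq:inside} into
\[
L=\frac12\int_0^{x_*}e^2+\frac12\int_{x_*}^1e^2,\qquad v(0)=\int_0^{x_*}e+v(x_*)
\]
yields Eq.\eqref{eq:layer}. Finally, let $m\le T^{-1/2}$. Then $h(m)\le x_*$, and Eqs.\eqref{eq:dgamma} and \eqref{eq:inside} give
\[
(\dot\Gamma(m))_+\le m\int_0^{x_*}e_-\le mx_*\big(|e(x_*)|+o(\rho^2)\big).
\]
By Eq.\eqref{eq:outside}, this proves Eq.\eqref{eq:nogrowth}. \qed

\end{document}
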